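# The Largest Design Sensitivity of Two-Sample Statistics for Paired Censored Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis for paired censored outcomes often scores each individual against the pooled sample and sums the treated-minus-control differences. Lee and Lee (2024) take pseudo-observations as scores and suggest that other scores could do better. We determine how much better, in terms of design sensitivity. Suppose the pairs are independent and identically distributed, with an outcome density that is piecewise uniformly continuous and bounded away from zero. Then no statistic computed from the two unlinked arms has design sensitivity above the largest McNemar ratio of a dichotomized outcome, and this bound is sharp. The statistic may be any measurable function, and its worst-case $p$-value may be computed exactly from the pairs.

We evaluate the bound in a Clayton model with association $\phi\ge1$, dropout rate $\lambda\in[1/\phi,1]$ and effect $0<\beta\le\sqrt{\lambda/\phi}$. On the scale $(\Gamma-1)/(\Gamma+1)$ it has order $\beta\sqrt{\phi/\lambda}$, which pseudo-observations attain at a suitable time. A within-pair sign test has design sensitivity at least $e^{\beta\phi/2}$. Thus, however small the positive dropout rate, there are closely matched studies in which the bound is arbitrarily near 1 while the design sensitivity of the sign test is arbitrarily large.

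## 1 Introduction

### 1.1 Motivating Example

Lee and Lee (2024) studied social engagement and survival in 1,474 matched pairs from the Korean Longitudinal Study of Aging. At each of seven times they gave every individual a Kaplan–Meier pseudo-observation as a score, and they combined the seven resulting statistics by taking a standardized maximum. This test rejects the hypothesis of no effect when hidden bias may change the odds of treatment by a factor $\Gamma=1.2$, but not when $\Gamma=1.25$.

A conclusion may be this sensitive because the data allow no stronger one, or because the statistic is poorly chosen. Lee and Lee propose three ways to improve their method: other scores, a tighter worst-case calculation for the maximum, and time points chosen from the data. We ask how far the design sensitivity can be raised in these ways.

Their scores share a feature with the log-rank and Prentice–Wilcoxon scores. The statistic at each time can be computed without knowing who was matched to whom, and the pairs enter only through the reference distribution. We show that this feature by itself limits the design sensitivity.

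### 1.2 Our Contribution

Design sensitivity was introduced by Rosenbaum (2004) and is usually calculated for one statistic or one family at a time. Rosenbaum (2010) treats signed rank statistics. Howard and Pimentel (2021) attain the best value in a family of truncated signed rank statistics, and that value can be infinite. Lee and Lee (2024) give formulas for pseudo-observation statistics. For censored pairs in the absence of hidden bias, comparisons of power or efficiency have been made by Dabrowska (1990), Woolson and O'Gorman (1992), and Kartsonaki and Cox (2016). These results do not bound what an arbitrary data-dependent score could achieve in a sensitivity analysis.

The closest impossibility results concern *broken samples*, in which the links between two arms have been lost. Under conditions on the joint density, the dependence between the arms cannot then be detected consistently (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). Hang et al. (2026) study tests of equal marginals in that setting. In our problem the links are known, and the critical value uses all of them. Indistinguishability of broken samples is therefore not enough.

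We prove three results for independent and identically distributed (i.i.d.) pairs. The first two assume a positivity and continuity condition on the outcome density.

Theorem 1 identifies the supremum $\Gamma^*$ of the design sensitivities of all statistics of the two unlinked arms. No linearity, smoothness or limit distribution is assumed of the statistic. Above $\Gamma^*$, a single allocation of hidden bias prevents the consistency of all of them. The proof combines a circulation argument in the manner of Hoffman (1960) with a bound on how much a permutation distribution can depend on the matching.

Theorem 2 shows that above $\Gamma^*$ the power tends to zero for pooled score statistics in which no pair dominates. The same holds for the maximum of finitely many such statistics, even with its exact worst-case $p$-value.

Theorem 3 finds the order of the bound in a Clayton model with small effects and random dropout. In that model a well-chosen time point makes pseudo-observations optimal, up to a constant, among statistics of the unlinked arms. The whole class can nevertheless be arbitrarily worse than a sign test.

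## 2 Notation and Review

### 2.1 Notation: Paired Censored Outcomes and Two-Sample Statistics

There are $I$ pairs of units $ij$, $j=1,2$. Put $V_i=1$ if unit $i1$ is the treated member of pair $i$, and $V_i=-1$ otherwise. Unit $ij$ has potential survival times $s_{1ij},s_{0ij}$ and a censoring time unaffected by treatment. Let $Y_{ij}$ be its observed time and $\Delta_{ij}$ its death indicator. Fix a horizon $\tau^*$ and define the outcome
$$X_{ij}=\big(\min(Y_{ij},\tau^*),\ \Delta_{ij}1\{Y_{ij}<\tau^*\}\big)\in\mathcal X .$$
The hypothesis $H_0(\tau^*)$ says that $\min(s_{1ij},\tau^*)=\min(s_{0ij},\tau^*)$ for all units. Under it, the outcomes do not depend on $\boldsymbol V=(V_1,\dots,V_I)$.

A **two-sample statistic** is a real measurable function of two multisets, the treated outcomes and the control outcomes. The function may change arbitrarily with $I$. Examples are the log-rank statistic and any functional of the two Kaplan–Meier curves, including a maximum over time.

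A **pooled score** $q_{ij}$ is a function of $X_{ij}$ and of the multiset of all $2I$ outcomes, the same function being used for every unit. Its statistic
$$T=\sum_i d_iV_i,\qquad d_i=q_{i1}-q_{i2},$$
is the total score of the treated units minus that of the controls, so it is a two-sample statistic. Prentice–Wilcoxon scores (O'Brien and Fleming, 1987) are pooled. So are the pseudo-observations
$$q_{ij}(\tau)=2I\hat K(\tau)-(2I-1)\hat K_{-ij}(\tau),$$
where $\hat K$ is the pooled Kaplan–Meier estimator and $\hat K_{-ij}$ omits unit $ij$. They remain pooled if $\tau$ is selected from the pooled sample. We write $T_\tau$ for their statistic.

### 2.2 Sensitivity Analysis and Design Sensitivity

In the model of Rosenbaum (1987), the $V_i$ are independent given the units, and the odds that $V_i=1$ are $\Gamma^{w_i}$ for an unknown $\boldsymbol w\in[-1,1]^I$. With the outcomes held fixed, let $p_{\boldsymbol w}(T)$ be the probability under this model that $T$ is at least its observed value. The worst-case $p$-value is $\bar p_\Gamma(T)=\sup_{\boldsymbol w}p_{\boldsymbol w}(T)$.

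Write $\kappa(\Gamma)=(\Gamma-1)/(\Gamma+1)$. For any statistic $\sum d_iV_i$ with $d_i$ determined by the outcomes, the worst case is the distribution of $\sum|d_i|\varepsilon_i$, where the $\varepsilon_i$ are independent signs with mean $\kappa(\Gamma)$ (Rosenbaum, 1987). Put
$$z_\Gamma=\frac{T-\kappa(\Gamma)\sum|d_i|}{(\sum d_i^2)^{1/2}}.$$
The inequalities of Hoeffding and Chebyshev give
$$\bar p_\Gamma(T)\le e^{-z_\Gamma^2/2}\ \text{ if } z_\Gamma>0,\qquad \bar p_\Gamma(T)\ge1-z_\Gamma^{-2}\ \text{ if }z_\Gamma<0. \tag{1}$$

Power is computed with i.i.d. pairs. Let $P$ be the law of $(X,X')$, the treated and control outcomes of a pair. A test has design sensitivity $\tilde\Gamma$ if, at every level $\alpha\in(0,1)$, its power tends to 1 for $\Gamma<\tilde\Gamma$ and to 0 for $\Gamma>\tilde\Gamma$. Suppose that $d_iV_i$ converges, uniformly in $i$, to a bounded function $d$ of the treated and control outcomes, with $E(d)>0$. Then (1) and the law of large numbers give
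$$\kappa(\tilde\Gamma)=E(d)/E|d|. \tag{2}$$
For $T_\tau$ this is the formula in Theorem 3 of Lee and Lee (2024), and we denote its design sensitivity by $\tilde\Gamma_\tau$.

## 3 The Limit for Two-Sample Statistics

### 3.1 Arbitrary Statistics

We need one condition on the law of a pair.

**Condition 1.** For some finite measure $\mu$ on $\mathcal X$, not concentrated at a point, $P$ has a positive finite density $f$ with respect to $\mu\otimes\mu$. For every $\eta>0$ there is a finite measurable partition $\{A_a\}$ of $\mathcal X$ such that $\sup f\le(1+\eta)\inf f$ on each rectangle $A_a\times A_b$.

The condition holds if $f$ is bounded away from zero and uniformly continuous on each piece of a finite grid. It holds for grouped survival times when all cells have positive probability.

It also holds in shared frailty models with a finite horizon. Suppose the two survival times and two censoring times are independent given a frailty $W>0$ with $E(W^2)<\infty$. Suppose each hazard has the form $h(t)$ or $Wh(t)$, with $h$ positive and continuous on $[0,\tau^*]$. Dominated convergence then makes $f$ positive and continuous on finitely many closed rectangles. The hazards simulated by Lee and Lee have this form.

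For a measurable set $A\subset\mathcal X$, the score $1\{X_{ij}\in A\}$ gives McNemar's statistic. By (2), its design sensitivity is the ratio of the two discordance probabilities whenever that ratio exceeds 1. Define
$$\Gamma^*=\sup_{A:\ \mu(A)\mu(A^c)>0}\ \frac{\Pr(X\in A,\ X'\notin A)}{\Pr(X\notin A,\ X'\in A)} .$$
Under Condition 1, $1\le\Gamma^*<\infty$. Equivalently, $\kappa(\Gamma^*)$ is the least constant for which
$$E\{\psi(X)-\psi(X')\}\le\kappa(\Gamma^*)\,E|\psi(X)-\psi(X')| \tag{3}$$
holds for all indicators $\psi$. Integrating over level sets extends (3) to every bounded measurable $\psi$. Hence no fixed bounded score has design sensitivity above $\Gamma^*$. Theorem 1 shows that neither dependence on the data nor nonlinearity changes this.

**Theorem 1.** *Let the pairs be i.i.d. and satisfy Condition 1.*

*(i) If $1\le\Gamma<\Gamma^*$, there is a set $A$ whose McNemar statistic satisfies $\bar p_\Gamma\to0$ in probability.*

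*(ii) If $\Gamma>\Gamma^*$, there is an allocation $w_i^*=\omega(X_{i1},X_{i2})\in[-1,1]$, with $\omega$ depending only on $P$ and $\Gamma$, that has the following property. Let*
$$\pi(\alpha)=\limsup_{I\to\infty}\ \sup_T\ \Pr\{p_{\boldsymbol w^*}(T)\le\alpha\},$$
*where the supremum is over all two-sample statistics. Then $\pi(\alpha)<1$ for every $\alpha\in(0,1)$, and $\pi(\alpha)\to0$ as $\alpha\to0$.*

Since $\bar p_\Gamma\ge p_{\boldsymbol w^*}$, no two-sample statistic gives a consistent sensitivity analysis above $\Gamma^*$, at any level.

Some condition on $P$ is necessary. Let $X$ be uniform on $[0,1)$, and let $X'$ equal $X+1/3$ with probability $0.9$ and $X-1/3$ otherwise, modulo 1. The marginals agree, so the two discordance probabilities are equal for every $A$. But the pooled sample reveals the pairs almost surely. The number of upward shifts minus the number of downward shifts is therefore a two-sample statistic, and its design sensitivity is 9.

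### 3.2 Pooled Scores and the Overall Test

Let $T_l=\sum_i d_{il}V_i$, $l=1,\dots,L$, be statistics built from pooled scores, with $L$ fixed. The overall statistic of Lee and Lee has the form $M=\max_l T_l/(\sum_i d_{il}^2)^{1/2}$.

**Theorem 2.** *Let the pairs be i.i.d. and satisfy Condition 1, and let $\Gamma>\Gamma^*$. Suppose that $\max_i d_{il}^2/\sum_i d_{il}^2\to0$ in probability for each $l$, with $0/0$ read as 1. Then $\bar p_\Gamma(T_l)\to1$ for each $l$, and $\bar p_\Gamma(M)\to1$, in probability.*

The requirement on the scores is the one Lee and Lee use for their normal approximation. The scores need not converge or be bounded. The conclusion concerns the exact worst-case $p$-value of $M$, so it applies to every valid bound on that $p$-value.

One may instead require a common $\boldsymbol w$ to explain all $L$ statistics, following Fogarty and Small (2016). Consider any procedure that rejects only if $\min_l p_{\boldsymbol w}(T_l)\le\alpha$ for every $\boldsymbol w$. The allocation in Theorem 1 does not depend on the statistic, so above $\Gamma^*$ the limiting power is at most $L\pi(\alpha)$. This is below 1 for small $\alpha$. The design sensitivity is again at most $\Gamma^*$.

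## 4 Design Sensitivities in a Frailty Model

### 4.1 The Model

We use the model of Clayton (1978) with exponential margins. Each pair has a gamma frailty $W$ with shape $1/\phi$ and scale 1. Given $W$, the times $s_{1i1},s_{1i2}$ are independent with cumulative hazard $W(e^{\phi t}-1)$. Treatment lengthens every life by the same factor: $s_{1ij}=(1+\beta)s_{0ij}$. Under random assignment, the treated and control survival times satisfy
$$\Pr(S>s,\ S'>t)=\big\{e^{\phi s}+e^{\phi(1+\beta)t}-1\big\}^{-1/\phi}. \tag{4}$$
The marginal hazards are $1$ and $1+\beta$ for every $\phi$, and a larger $\phi$ means closer matching. Units drop out at rate $\lambda$, independently of each other and of everything else. The horizon is $\tau^*=1$.

For comparison we take the sign statistic of Holt and Prentice (1974), restricted to the window $(1/2,1)$. A pair contributes $+1$ if its control is seen to die in the window while its treated unit is still under observation. It contributes $-1$ if the roles are reversed, and 0 otherwise. This statistic has the form $\sum d_iV_i$, so its sensitivity analysis is an exact binomial calculation. Computing it requires the links.

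### 4.2 The Size of the Gap

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$.

**Theorem 3.** *In the model of Section 4.1, let $\phi\ge1$, $1/\phi\le\lambda\le1$ and $0<\beta\le\sqrt{\lambda/\phi}$. Put $\tau_0=(\lambda\phi)^{-1/2}$. Then Condition 1 holds, and the following are true.*

*(i) For $\tau_0\le\tau\le1$, the pseudo-observation test has $\kappa(\tilde\Gamma_\tau)\asymp\beta/(\lambda\tau)$.*

*(ii) $\kappa(\Gamma^*)\asymp\beta\sqrt{\phi/\lambda}\asymp\kappa(\tilde\Gamma_{\tau_0})$.*

*(iii) The sign statistic has design sensitivity at least $e^{\beta\phi/2}$. For $\Gamma\ge e^{5\beta\phi}$, no valid level-$\alpha$ sensitivity analysis of any kind based on the observed pairs has power above $\alpha$.*

*(iv) With the same $\phi$ and $\beta$ but no dropout, $\tilde\Gamma_1\ge e^{\beta\phi}$.*

On the $\kappa$ scale, moving the time point from $1$ to $\tau_0$ gains a factor of order $\sqrt{\lambda\phi}$. After that, no other pooled score gains more than a constant factor.

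Now fix any $\lambda\in(0,1]$ and take $\beta=\phi^{-3/4}$. The theorem applies once $\phi\ge\lambda^{-2}$. As $\phi\to\infty$, the design sensitivities behave as follows.

| Test | Dropout rate | Design sensitivity |
|---|---|---|
| Pseudo-observations at $\tau=1$ | $0$ | at least $\exp(\phi^{1/4})$ |
| Pseudo-observations at $\tau=1$ | $\lambda$ | $1+\Theta(\phi^{-3/4})$ |
| Pseudo-observations at $\tau_0$ | $\lambda$ | $1+\Theta(\phi^{-1/4})$ |
| Supremum over two-sample statistics | $\lambda$ | $1+\Theta(\phi^{-1/4})$ |
| Within-pair sign statistic | $\lambda$ | $\exp\{\Theta(\phi^{1/4})\}$ |

Each unit drops out with probability at most $\lambda$, which may be as small as we please.

Rosenbaum (2005) showed that reducing heterogeneity within pairs reduces sensitivity to hidden bias. The table shows that censoring can deprive every two-sample statistic of most of this benefit. When one unit drops out and its partner later dies, a pooled score must still compare them. Such pairs add to $E|d|$ in (2) however close the matching is, whereas the sign statistic gives them zero weight.

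## 5 Discussion

For i.i.d. pairs satisfying Condition 1, the largest McNemar ratio is the exact limit on the design sensitivity of two-sample statistics. The limit applies to all pooled scores, to times chosen from the pooled sample, and to the joint analyses of Section 3.2. To pass it, a statistic of the outcomes must use the links.

Using the links can also help at moderate association. In the late-divergence scenario of Lee and Lee, the control-to-treated hazard ratio given the frailty is $e^{0.14t}$. Given the frailty, this is also the ratio of the densities of the two kinds of first death at time $t$. The sign statistic with window $(4,5)$ therefore has design sensitivity at least $e^{0.56}>1.75$, against 1.574 for the best test they report. We have not computed $\Gamma^*$ for that scenario.

Our results concern a fixed $P$ as $I\to\infty$, and they do not rank tests in small samples. The constants in Theorem 3 are not optimized, and the extreme gap requires very close matching. Theorem 1 does not cover scores that use covariates, or statistics studentized by a variance estimate that depends on both the links and the assignments. It remains open whether Condition 1 can be weakened to the conditions under which broken samples are undetectable.

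## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

Part (i) follows from (2) by choosing a set $A$ whose ratio exceeds $\Gamma$. Part (ii) needs two definitions and three lemmas.

Call a law $Q$ on $\mathcal X^2$ **$\Gamma$-null** if it has a positive density $g$ with respect to $\mu\otimes\mu$ such that $g(x,y)\le\Gamma g(y,x)$. Such a law arises with no treatment effect and bias at most $\Gamma$. Indeed, draw $(X_{i1},X_{i2})$ from the symmetrization of $Q$, and assign treatment with
$$w_i=\log\{g(X_{i1},X_{i2})/g(X_{i2},X_{i1})\}/\log\Gamma. \tag{5}$$
The treated and control outcomes then have law $Q$.

Given a finite partition $\{A_a\}$ with the $\mu$-null cells discarded, let $\mu_a$ be $\mu$ conditioned on $A_a$. A **block circulation** is a signed measure
$$\nu=\sum_{a,b}h_{ab}\,\mu_a\otimes\mu_b,\qquad h_{ab}=-h_{ba},\qquad \sum_b h_{ab}=0\ \text{ for all }a.$$
Adding $\nu$ to a law changes neither its marginals nor the law of the unordered pair.

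The finite step in the first lemma is a form of Hoffman's (1960) circulation theorem, which we prove for completeness. For finite directed graphs, the ratio defining $\Gamma^*$ is the imbalance studied by Ene et al. (2016).

**Lemma 1.** *Under Condition 1, if $\Gamma>\Gamma^*$, there is a block circulation $\nu$ such that $Q=P+\nu$ is $\Gamma$-null and has a density bounded away from zero.*

*Proof.* Choose $\epsilon\in(0,1)$ with $\Gamma^*(1+\epsilon)/(1-\epsilon)\le\Gamma$. Take the partition in Condition 1 for $\eta=\epsilon/(1+\Gamma^*)$, and put $p_{ab}=P(A_a\times A_b)>0$. Let $\mathcal R$ be the compact convex set of matrices $r$ with
$$r_{ab}+r_{ba}=p_{ab}+p_{ba},\qquad |r_{ab}-r_{ba}|\le\kappa(\Gamma^*)(p_{ab}+p_{ba}).$$

Define $(\operatorname{div}r)_a=\sum_b(r_{ab}-r_{ba})$. For any real vector $\psi$,
$$\max_{r\in\mathcal R}\langle\psi,\operatorname{div}r\rangle=\kappa(\Gamma^*)\sum_{a,b}p_{ab}|\psi_a-\psi_b|\ \ge\ \sum_{a,b}p_{ab}(\psi_a-\psi_b)=\langle\psi,\operatorname{div}p\rangle ,$$
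where the inequality is (3). By the separating hyperplane theorem, some $r\in\mathcal R$ has $\operatorname{div}r=\operatorname{div}p$. Then $h=r-p$ defines a block circulation $\nu$.

Membership in $\mathcal R$ gives $r_{ba}\le\Gamma^*r_{ab}$, and hence $p_{ab}\le(1+\Gamma^*)r_{ab}$. On $A_a\times A_b$, the density of $P$ with respect to $\mu_a\otimes\mu_b$ is within $\eta p_{ab}$ of $p_{ab}$. The density of $Q$ is therefore within $\eta p_{ab}\le\epsilon r_{ab}$ of $r_{ab}>0$. Both conclusions follow from the choice of $\epsilon$. $\square$

The second lemma uses the spectral gap of random transpositions (Diaconis and Shahshahani, 1981). If $\sigma$ is a uniform permutation of $N$ objects and $F$ is a real function, then
$$\operatorname{Var}F(\sigma)\le\frac1{2N}\sum_{u<v}E\{F((uv)\sigma)-F(\sigma)\}^2. \tag{6}$$

**Lemma 2.** *Divide a finite set of units into classes of sizes $N_a\ge1$, and fix a perfect matching with no pair inside a class. Let $\Pi$ be its image under independent uniform permutations of the classes. Let $Z$ contain one unit from each pair of $\Pi$, chosen by independent fair coins. Then, for any function $\chi$ with values in $[0,1]$,*
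$$\operatorname{Var}\big[E\{\chi(Z)\mid\Pi\}\big]\le\sum_a 2/N_a .$$

*Proof.* Put $z_u=1$ if $u\in Z$ and $z_u=-1$ otherwise. For distinct $u,v$ in one class, let $\Pi^{uv}$ be the matching obtained by exchanging them. Write
$$F(\Pi)=E(\chi\mid\Pi),\qquad F_{uv}(\Pi)=E(\chi z_uz_v\mid\Pi).$$
Given $\Pi$, the signs within a class are independent and fair. Bessel's inequality therefore gives $\sum_{u<v}F_{uv}(\Pi)^2\le1$ within each class.

Next, $F(\Pi)+F_{uv}(\Pi)$ is the average of $\chi$ over the assignments that are compatible with $\Pi$ and have $z_u=z_v$. This set of assignments is the same for $\Pi$ and $\Pi^{uv}$. Hence
$$F(\Pi^{uv})-F(\Pi)=F_{uv}(\Pi)-F_{uv}(\Pi^{uv}).$$
Since $\Pi^{uv}$ has the law of $\Pi$, we obtain $\sum_{u<v}E\{F(\Pi^{uv})-F(\Pi)\}^2\le4$ within each class. Apply (6) to each class, and add the bounds by the Efron–Stein inequality. $\square$

A **threshold** is a measurable function $c$, with values in $[-\infty,\infty]$, of the multiset of unordered outcome pairs.

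**Lemma 3.** *Let $P_0$ and $P_1=P_0+\nu$ be laws with densities bounded away from zero, where $\nu$ is a block circulation. Write $\Pr_j$ for sampling $I$ independent pairs from $P_j$. Along any sequence of sample sizes tending to infinity, and for any two-sample statistics $T$ and thresholds $c$,*
$$\Pr\nolimits_0(T\ge c)\to0\quad\text{implies}\quad\Pr\nolimits_1(T\ge c)\to0 .$$

*Proof.* Assume $\nu\ne0$. The laws $P_0+(j/m)\nu$, $0\le j\le m$, have densities with a positive lower bound that does not depend on $m$. For a large fixed $m$, each of them dominates $2|\nu|/m$. The implication can be chained through these laws, so we may assume $P_0\ge2|\nu|$.

*Step 1: a common construction.* Call $e=(a,b)$ an edge if $h_e=h_{ab}>0$. Both laws are mixtures with the common component $P_0-2|\nu|$, whose pairs we call frozen. With probability $4h_e$, a pair is instead active of type $e=(a,b)$. It then has independent outcomes from $\mu_a$ and $\mu_b$. Its member in $A_a$ is treated with probability $1/2$ under $P_0$ and $3/4$ under $P_1$.

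Let $n_e$ be the number of active pairs of type $e$, and $N_a$ the number of active units in $A_a$. Up to the order of the pairs, the data can be generated in three stages.

1. Draw the counts $n_e$, the frozen pairs with their assignments, and $N_a$ indexed independent outcomes from each $\mu_a$. Call this information $\mathcal G$.
2. Draw a matching $\Pi$ of the active units, uniformly among those with $n_e$ pairs of each type $e$.
3. Draw the set $Z$ of treated active units by independent coins, with probability $1/2$ or $3/4$ as above.

The law of $(\mathcal G,\Pi)$ is the same in the two models. The statistic $T$ is a function of $(\mathcal G,Z)$, and the threshold $c$ is a function of $(\mathcal G,\Pi)$.

*Step 2: events that do not involve the matching.* We show that for each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $I$ and all events $\mathcal A$ determined by $(\mathcal G,Z)$,
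$$\Pr\nolimits_1(\mathcal A)\le\epsilon+C_\epsilon\Pr\nolimits_0(\mathcal A). \tag{7}$$

For $e=(a,b)$, let $B_e$ count the active pairs of type $e$ whose member in $A_a$ is treated. The number of treated active units in $A_a$ is
$$\sum_{e\text{ leaving }a}B_e+\sum_{e\text{ entering }a}(n_e-B_e). \tag{8}$$
Given $\mathcal G$ and $B=(B_e)$, the law of $Z$ is invariant under permutations within cells. In both models it is therefore uniform on the sets with the cell counts (8).

The edge weights $h_e$ have equal inflow and outflow at each cell, so they are a positive combination of directed cycles. Multiply each cycle weight by $I$ and round down. This gives integers $k_e=Ih_e+O(1)$, again with equal inflow and outflow. Thus $B=\boldsymbol b$ and $B=\boldsymbol b+\boldsymbol k$ give the same counts (8), and hence the same conditional law of $Z$.

Under $\Pr_1$ we have $n_e=4Ih_e+O_P(\sqrt I)$ and $B_e-k_e=n_e/2+O_P(\sqrt I)$. Choose $C$ such that, for large $I$ and with probability at least $1-\epsilon$, the counts $n_e$ and the vector $\boldsymbol b=B-\boldsymbol k$ satisfy
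$$|n_e-4Ih_e|\le C\sqrt I,\qquad|b_e-n_e/2|\le C\sqrt I\qquad\text{for all }e.$$
Given $\mathcal G$, the $B_e$ are independent binomials. On this range, Stirling's formula bounds $\Pr_0(B_e=b_e\mid\mathcal G)$ below, and $\Pr_1(B_e=b_e+k_e\mid\mathcal G)$ above, by positive constants times $I^{-1/2}$. The number of edges is fixed, so
$$\Pr\nolimits_1(B=\boldsymbol b+\boldsymbol k\mid\mathcal G)\le C_\epsilon\Pr\nolimits_0(B=\boldsymbol b\mid\mathcal G).$$
Multiply by the common conditional probability of $\mathcal A$, sum over $\boldsymbol b$ in the range, and average over $\mathcal G$. This proves (7).

*Step 3: removing the matching from the threshold.* Fix $\delta\in(0,1)$. Given $\mathcal G$, the statistic $T$ has finitely many possible values. Let $t_\delta$ be the largest one with $\Pr_0(T\ge t_\delta\mid\mathcal G)\ge\delta$. Then $\Pr_0(T>t_\delta)\le\delta$.

Put $F=\Pr_0(T\ge t_\delta\mid\mathcal G,\Pi)$, so that $E(F\mid\mathcal G)\ge\delta$. Permutations within cells act transitively on the matchings of stage 2, so Lemma 2 applies given $\mathcal G$. Every cell that meets an edge has $N_a\to\infty$ in probability. Hence $E|F-E(F\mid\mathcal G)|\to0$, and
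$$\Pr\nolimits_0(T\ge c)\ \ge\ E[1\{c\le t_\delta\}F]\ \ge\ \delta\Pr(c\le t_\delta)-o(1).$$
By hypothesis the left side tends to zero, so $\Pr(c\le t_\delta)\to0$. This probability is the same in both models. By (7),
$$\Pr\nolimits_1(T\ge c)\le\Pr(c\le t_\delta)+\Pr\nolimits_1(T>t_\delta)\le o(1)+\epsilon+C_\epsilon\delta .$$
Let $I\to\infty$, then $\delta\to0$, and then $\epsilon\to0$. $\square$

We can now prove part (ii). Take $Q$ from Lemma 1 and define $\boldsymbol w^*$ by (5). Then $p_{\boldsymbol w^*}(T)$ is the upper tail probability of $T$ under $Q$, conditional on the unordered pairs. In particular, $\Pr_Q\{p_{\boldsymbol w^*}(T)\le\alpha\}\le\alpha$.

Given the unordered pairs, let $c$ be the smallest possible value of $T$ with tail probability at most $\alpha$, or $\infty$ if there is none. Let $c'$ be the largest possible value with tail probability above $\alpha$. Both are thresholds, and
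$$\{p_{\boldsymbol w^*}(T)\le\alpha\}=\{T\ge c\},\qquad\{p_{\boldsymbol w^*}(T)>\alpha\}=\{-T\ge-c'\}.$$

Suppose $\pi(\alpha)=1$. Along some sequence of sample sizes and statistics, the second event has $P$-probability tending to zero. By Lemma 3 its $Q$-probability also tends to zero. But that probability is at least $1-\alpha$, a contradiction.

Suppose $\pi(\alpha)$ does not tend to zero with $\alpha$. Then there is a sequence of sample sizes, statistics and levels $\alpha_I\to0$ along which the first event has $P$-probability bounded away from zero. Its $Q$-probability is at most $\alpha_I$. This contradicts Lemma 3 applied to $Q$ and $P=Q-\nu$. $\square$

### A.2 Proof of Theorem 2

Fix $l$ and drop it from the notation. Choose $\Gamma'\in(\Gamma^*,\Gamma)$. By (1) and Theorem 1 at $\Gamma'$, for $x>0$,
$$\limsup_{I\to\infty}\Pr(z_{\Gamma'}>x)\le\pi(e^{-x^2/2}),$$
and the right side tends to zero as $x\to\infty$. Thus $z_{\Gamma'}$ is bounded above in probability. Also
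$$z_\Gamma=z_{\Gamma'}-\{\kappa(\Gamma)-\kappa(\Gamma')\}\frac{\sum|d_i|}{(\sum d_i^2)^{1/2}},\qquad\frac{\sum|d_i|}{(\sum d_i^2)^{1/2}}\ge\frac{(\sum d_i^2)^{1/2}}{\max_i|d_i|}\to\infty .$$
Hence $z_\Gamma\to-\infty$ in probability, and (1) gives $\bar p_\Gamma(T_l)\to1$.

Let $l^*$ attain the observed maximum in $M$. Any assignment that makes $T_{l^*}$ at least its observed value does the same for $M$. Therefore $\bar p_\Gamma(M)\ge\min_l\bar p_\Gamma(T_l)\to1$. $\square$

### A.3 Proof of Theorem 3

Write $\theta=1+\beta\le2$, $G(t)=e^{-\lambda t}$ and
$$m=\sqrt{\phi/\lambda}=\phi\tau_0=1/(\lambda\tau_0).$$
The assumptions give $m\ge1$, $\beta m\le1$ and $\tau_0\le1$.

An outcome is a death $(t,1)$ or a dropout $(t,0)$ with $t<1$, or else the point $*=(1,0)$. Let $\mu$ have density $G$ on deaths, density $\lambda G$ on dropouts, and mass $G(1)$ at $*$. Put $u=e^{\phi s}$, $v=e^{\phi\theta t}$ and $\Sigma=u+v-1$. Differentiating (4) gives
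$$f\{(s,\delta),(t,\delta')\}=\theta^{\delta'}(1+\phi)^{\delta\delta'}(u/\Sigma)^{\delta}(v/\Sigma)^{\delta'}\,\Sigma^{-1/\phi}. \tag{9}$$
For each $(\delta,\delta')$ this is positive and continuous on $[0,1]^2$, so Condition 1 holds.

We have $\Sigma\le uv$, so $\Sigma^{-1/\phi}\ge e^{-3}$. Also $\max(u,v)\le\Sigma\le2\max(u,v)$ and $G\ge e^{-1}$. In the continuous coordinates, the Lebesgue density of $P$ therefore satisfies the following bounds.

- **(a)** It is $\gtrsim\lambda$ when the treated outcome is $*$ and the control drops out at $t$.
- **(b)** It is $\gtrsim\lambda$ when the treated unit drops out at $s$ and the control dies at $t\ge s$.
- **(c)** It is $\gtrsim\phi\,e^{-\phi|s-\theta t|}$ when the treated unit dies at $s$ and the control dies at $t$.

**Part (i).** Let $K_1(t)=e^{-t}$, $K_0(t)=e^{-\theta t}$, $K=(K_0+K_1)/2$ and $R(t)=K(\tau)/K(t)$. For a given unit, let $y=\min(Y,\tau)$ and let $D$ indicate an observed death before $\tau$.

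We first find the limiting score. Put $n=2I$, let $n(t)$ be the number at risk at $t$, and let $t_k$ be the observed death times, which are almost surely distinct. Deleting the unit multiplies $\hat K(\tau)$ by
$$\rho=\Big\{1+\frac{D}{n(y)-1}\Big\}\prod_{t_k<y}\Big\{1-\frac1{(n(t_k)-1)^2}\Big\}.$$
Its pseudo-observation is $\hat K(\tau)\{1-(n-1)(\rho-1)\}$. By the Glivenko–Cantelli theorem in each arm, $n(t)/n\to K(t)G(t)\ge e^{-3}$ and $n^{-1}\#\{k:t_k\le t\}\to-\int_0^tG\,dK$, uniformly in $t$. The pseudo-observations therefore converge, uniformly over units, to the bounded score
$$\psi_\tau=R(0)+\int_0^y\frac{dR}{G}-D\,\frac{R(y)}{G(y)} .$$
So (2) applies with $d=\psi_\tau(X)-\psi_\tau(X')$.

In arm $z$, the mean of $\psi_\tau$ is $R(0)+\int_0^\tau K_z\,dR+\int_0^\tau R\,dK_z=K_z(\tau)$. Hence $E(d)=K_1(\tau)-K_0(\tau)\asymp\beta\tau$. It remains to show that $E|d|\asymp\lambda\tau^2$.

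For the lower bound, suppose the treated unit drops out at $s$ and the control dies at $t$, with $s<t<\tau$. Then
$$d=\frac{R(t)}{G(t)}-\int_s^t\frac{dR}G\ \ge\ \frac{R(s)}{G(t)}\ \ge\ e^{-2}.$$
By (b), this event has probability $\gtrsim\lambda\tau^2$.

For the upper bound, write
$$\psi_\tau=(1-D)R(y)+\int_0^y(G^{-1}-1)\,dR-DR(y)\{G(y)^{-1}-1\}.$$
On $[0,\tau]$ we have $G^{-1}-1\le2\lambda\tau$ and $0\le1-R\le2\tau$. The unit's survival time $S$ satisfies $\Pr(S\le\tau)\le2\tau$ in either arm. Each of the last two terms thus has mean absolute value at most $4\lambda\tau^2$.

The first term equals $1\{S>\tau\}$ unless the unit's dropout time is below $\tau$. That event is independent of $S$ and has probability at most $\lambda\tau$. On it, the discrepancy is at most $2\tau+1\{S\le\tau\}$. Altogether,
$$E|\psi_\tau-1\{S>\tau\}|\le12\lambda\tau^2 .$$

By (4), both members of a pair survive past $\tau$ with probability at least $2^{-1/\phi}K_0(\tau)$. Exactly one does so with probability at most $\beta\tau+2/\phi$. For $\tau\ge\tau_0$ we have $\beta\le\lambda\tau$ and $1/\phi\le\lambda\tau^2$. Hence $E|d|\le27\lambda\tau^2$, which proves (i).

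**Part (ii).** By (3) and part (i), $\kappa(\Gamma^*)\ge\kappa(\tilde\Gamma_{\tau_0})\asymp\beta m$.

For the reverse bound, let $\psi$ be an indicator and put $\mathcal E=E|\psi(X)-\psi(X')|$. We must show that $|E\{\psi(X)-\psi(X')\}|\lesssim\beta m\mathcal E$. Replacing $\psi$ by $1-\psi$ if necessary, assume $\psi(*)=0$. Write $a(t)=\psi(t,1)$ and $b(t)=\psi(t,0)$.

With respect to $\mu$, the marginal densities are $e^{-t}$ and $\theta^\delta e^{-\theta t}$, which differ by at most $\beta$. Therefore
$$|E\{\psi(X)-\psi(X')\}|\le\beta\Big(\int_0^1a+\lambda\int_0^1b\Big). \tag{10}$$
We bound the contributions of dropouts, late deaths and early deaths in turn.

By (a), $\lambda\int_0^1b\lesssim\mathcal E$.

Next, integrate the inequality $a(t)\le|a(t)-b(s)|+b(s)$ over $0<s<\tau_0/2<t<1$, and multiply by $\lambda$. By (b) and the preceding bound, $\lambda\tau_0\int_{\tau_0/2}^1a\lesssim\mathcal E$. That is,
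$$\int_{\tau_0/2}^1a\lesssim m\mathcal E .$$

Finally, divide $[0,\tau_0]$ into $2J$ equal intervals, where $J=\lceil m\rceil$. Their length $\ell$ lies between $1/(4\phi)$ and $1/(2\phi)$. For $s,t$ in adjacent intervals,
$$\phi|s-\theta t|\le2\phi\ell+\beta m\le2 ,$$
so the density in (c) is $\gtrsim1/\ell$ there. Let $U_j$ be the integral of $a$ over the $j$th interval. Then
$$|U_{j+1}-U_j|\le\ell^{-1}\iint|a(s)-a(t)|\,ds\,dt,$$
where $s$ ranges over interval $j+1$ and $t$ over interval $j$. These rectangles are disjoint, so $\sum_j|U_{j+1}-U_j|\lesssim\mathcal E$. In particular, $|U_j-U_{j+J}|\lesssim\mathcal E$ for $j\le J$. Summing over $j\le J$ gives
$$\int_0^{\tau_0/2}a\ \lesssim\ \int_{\tau_0/2}^{\tau_0}a+J\mathcal E\ \lesssim\ m\mathcal E .$$
Substituting the three bounds in (10) proves (ii).

**Part (iii).** The control is seen to die at $t$, with its partner still under observation, with density $G(t)^2\theta v\Sigma^{-1-1/\phi}$ evaluated at $s=t$. The reverse event has density $G(t)^2u\Sigma^{-1-1/\phi}$. Their ratio is $\theta e^{\beta\phi t}$, which is at least $e^{\beta\phi/2}$ on the window. The first claim follows from (2).

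For the second claim, note that (9) is symmetric in the two outcomes when $\theta=1$. Moreover,
$$\partial_\theta\log f=\frac{\delta'}{\theta}+\delta'\phi t-\Big(\frac1\phi+\delta+\delta'\Big)\phi t\,\frac v\Sigma\ \in\ [-3\phi,\,2\phi].$$
Hence $f(x,y)\le e^{5\beta\phi}f(y,x)$. For $\Gamma\ge e^{5\beta\phi}$ the law $P$ is itself $\Gamma$-null, so a valid level-$\alpha$ test rejects with probability at most $\alpha$.

**Part (iv).** Without dropout, the pseudo-observation at $\tau=1$ is the indicator of survival past 1. By (2),
$$\tilde\Gamma_1=\Pr(S>1\ge S')/\Pr(S'>1\ge S).$$
Take $u=e^\phi$ and $v=e^{\phi\theta}$. Given $W$, the ratio of these two probabilities is
$$\frac{e^{W(v-1)}-1}{e^{W(u-1)}-1}\ \ge\ \frac{v-1}{u-1}\ \ge\ \frac vu=e^{\beta\phi}.$$
The bound holds for every $W$, so it also holds for the ratio of the unconditional probabilities. $\square$
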